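# Stochastic gradient Hamiltonian Monte Carlo at low temperature: a polynomial bias bound and the critical step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic gradient Hamiltonian Monte Carlo (SGHMC) algorithm with step size $\eta$ and inverse temperature $\beta$, for dissipative non-convex objectives in a fixed dimension $d$. The stochastic gradient has sub-Gaussian noise and may be discontinuous, provided that it is continuous in average. The existing guarantees in this setting require $\eta$ to be exponentially small in $\beta$. We prove that, for $d\ge2$ and up to logarithmic factors, the stationary bias in total variation is $O(\eta\beta^{1+d/2})$, and that this exponent is optimal in the worst case. In particular, a step size of order $\beta^{-1-d/2}$ gives expected excess risk $O(\beta^{-1}\log\beta)$. For objectives with non-degenerate critical points, the exponent $2$ suffices in every dimension. The number of iterations in our bounds remains exponential in $\beta$. The results apply to nonlinear quantile regression and to a transfer learning problem for ReLU networks.

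## 1. Introduction

Consider minimizing a non-convex function $u(\theta)=\mathbb E[U(\theta,X)]$ over $\theta\in\mathbb R^d$, given an unbiased estimator $H(\theta,X)$ of $h:=\nabla u$. Under standard conditions, a sample from $\pi_\beta\propto e^{-\beta u}$ has expected excess risk $O(\beta^{-1}\log\beta)$, see [15]. This measure is the first marginal of
$$\bar\pi_\beta(\mathrm d\theta,\mathrm dv)\propto\exp\big(-\beta(u(\theta)+|v|^2/2)\big)\,\mathrm d\theta\,\mathrm dv,$$
which is invariant for the underdamped Langevin diffusion. The SGHMC algorithm [4] discretizes that diffusion as
$$\theta_{n+1}=\theta_n+\eta V_n,\qquad V_{n+1}=V_n-\eta\big[\gamma V_n+H(\theta_n,X_{n+1})\big]+\sqrt{2\gamma\eta/\beta}\,\xi_{n+1}.\tag{1}$$

Liang, Neufeld and Zhang [11] proved non-asymptotic guarantees for (1) when $H$ is only continuous in average. Their error bound consists of a transient term and a bias. The transient term decays on a time scale that is exponential in $\beta$, which reflects the time needed to cross barriers. The bias is estimated by adding up local errors over that same time scale, so its bound is exponential in $\beta$ too. As a result, the guarantee is informative only for $\eta\le e^{-c\beta}$.

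We ask how small the step size really has to be. The answer is a power of $\beta$, and the power is determined by the size of the critical set of $u$. If that set has dimension $k$ in the sense of Assumption 4, which always holds with $k=d$, then up to logarithms the bias is at most of order
$$\eta\,\beta^{\max\{2,\,1+k/2\}}.$$
For every integer $2\le k\le d$, we construct objectives for which this order is attained, again up to logarithms.

The exponent has a simple interpretation. Gradient noise raises the temperature of the momentum by a relative amount $\eta\beta$. Every metastable region can add an error of this size to the logarithm of the stationary density, regardless of how long the algorithm stays there. There is room for about $\beta^{k/2}$ such regions, and in a suitable labyrinth all their errors have the same sign.

**Notation.** We write $\mathcal L(Y)$ for the law of $Y$, $e_1,\dots,e_d$ for the standard basis, and $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. A measure and its Lebesgue density share one symbol. The positive constants $c,C$ may change from line to line. They depend on $d$, $\gamma$ and the constants in the assumptions, but never on $\eta$, $\beta$ or $n$.

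## 2. Setting and Assumptions

### 2.1. Setting

Let $u\in C^1(\mathbb R^d)$, and let $H$ be measurable with $\mathbb E[H(\theta,X)]=h(\theta)$ for all $\theta$. In (1), the friction $\gamma>0$ is fixed, the $X_n$ are copies of $X$, and the $\xi_n$ are standard Gaussian vectors. These variables and the square integrable pair $(\theta_0,V_0)$ are mutually independent.

### 2.2. Assumptions

**Assumption 1.** There are $\sigma>0$ and a measurable $K\ge0$ with $\mathbb E[e^{K(X)^2}]\le2$ such that $|H(\theta,x)-h(\theta)|\le\sigma K(x)$ for all $\theta,x$.

**Assumption 2.** There is $L>0$ such that $\mathbb E|H(\theta,X)-H(\theta',X)|\le L|\theta-\theta'|$ for all $\theta,\theta'$.

**Assumption 3.** There are $a,b>0$ such that $\langle h(\theta),\theta\rangle\ge a|\theta|^2-b$ for all $\theta$.

**Remark 2.1.** Assumption 2 is the continuity in average condition of [11]. It makes $h$ Lipschitz. By Assumption 3, $u$ has a minimizer $\theta^*$ with $|\theta^*|^2\le b/a$, and we normalize $u(\theta^*)=0$. Integrating $h$ along the segment from $\theta/2$ to $\theta$ gives the first inequality in
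$$\tfrac{3a}{8}|\theta|^2-b\log2\le u(\theta)\le\tfrac L2|\theta-\theta^*|^2.$$

**Assumption 4.** There are $k\in[0,d]$ and $M>0$ such that, for every $r\in(0,1]$, the set $\{|h|\le r\}$ is covered by at most $Mr^{-k}$ balls of radius $r$.

**Remark 2.2.** By Assumption 3, $\{|h|\le r\}$ lies in a ball of radius $C(1+r)$. Hence Assumption 4 always holds with $k=d$. If $u\in C^2$ and its Hessian is invertible at every critical point, then it holds with $k=0$.

## 3. Main results and overview

For $\beta\ge2$ and $0<\eta\le1/e$, put
$$\ell:=\log(1/\eta),\qquad\bar\beta:=\beta+\ell,\qquad p:=\max\{2,1+k/2\},$$
and
$$\Gamma:=\eta\bar\beta^{\,p}\ \text{ if }k\ne2,\qquad\Gamma:=\eta\bar\beta^{\,2}\log\bar\beta\ \text{ if }k=2.$$
Our step size restriction is
$$\eta\bar\beta\ell\le c_0,\qquad\Gamma\le c_0\bar\beta.\tag{2}$$
It holds whenever $\Gamma\le c_0$.

**Theorem 3.1.** *Let Assumptions 1–4 hold. There are $c_0,C>0$ such that, under (2), the chain (1) has a unique invariant law $\bar\pi_{\beta,\eta}$, and*
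$$\|\bar\pi_{\beta,\eta}-\bar\pi_\beta\|_{TV}\le C\Gamma.$$
*Moreover, $\|\mathcal L(\theta_n,V_n)-\bar\pi_\beta\|_{TV}\le C\Gamma+R_n$ for all $n$, where*
$$R_n:=e^{C\beta}\big(1+\mathbb E|\theta_0|^2+\mathbb E|V_0|^2\big)\exp\big(-e^{-C\beta}\eta n\big).$$

**Theorem 3.2.** *Let Assumptions 1–4 and (2) hold. Then, for all $n$,*
$$\mathbb E[u(\theta_n)]-\inf u\le\frac{C(\log\beta+\Gamma)}{\beta}+R_n.$$

In particular, for a fixed initial law and small $\epsilon$, the excess risk is at most $\epsilon$ if
$$\beta=C\epsilon^{-1}\log(1/\epsilon),\qquad\eta=c\beta^{-p},\qquad n\ge e^{C\beta}.$$

The next theorem shows that the exponent cannot be lowered for integer $k\ge2$.

**Theorem 3.3.** *Let $2\le k\le d$ be integers and $\gamma>0$. For every sufficiently small $\eta$ and every $\beta\ge\ell^{2k+8}$, there is a pair $(u,H)$ with the following properties.*

1. *Assumptions 1–4 hold with $\sigma=2$, $L=1$, $a=1/2$, $b=1$ and $M=M(d)$. The gradient noise is additive and Gaussian.*
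2. *The chain (1) has a unique invariant law, and*
$$\|\bar\pi_{\beta,\eta}-\bar\pi_\beta\|_{TV}\ge c\min\big\{1,\ \eta\beta^{1+k/2}\ell^{-2k}\big\}.$$
3. *If $\eta\beta^{1+k/2}\ge\ell^{2k+2}$, then $\int u\,\mathrm d\bar\pi_{\beta,\eta}-\inf u\ge c\,\ell^2/\beta$.*

Thus, under Assumptions 1–3 alone and for $d\ge2$, the worst-case critical step size is $\beta^{-1-d/2}$, up to logarithms. If $\eta=\beta^{-s}$ with $s>1+d/2$, the bias tends to zero as $\beta\to\infty$, and the stationary risk is $O(\beta^{-1}\log\beta)$, uniformly over the class. If $0<s<1+d/2$, both conclusions fail.

### 3.1. Related papers and discussion

Global optimization guarantees for Langevin algorithms were obtained in [15]. They were extended to SGHMC in [1, 3, 7], and to SGHMC with discontinuous stochastic gradients in [11]. In all these works the discretization error is multiplied by the inverse of a spectral gap or contraction rate, which is exponential in $\beta$ for objectives with barriers. For example, the $W_1$ and $W_2$ biases in [11] are bounded by $e^{O(\beta)}\eta^{1/2}$ and $e^{O(\beta)}\eta^{1/4}$. The recent papers [14, 17] analyze the bias of another stochastic gradient kinetic scheme at fixed temperature.

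Two other approaches avoid the mixing time. The analysis of [18] concerns hitting times rather than the stationary law. Large deviation methods [2, 6] describe stationary laws on the exponential scale, for a fixed objective. To our knowledge, no bias bound that is polynomial in $\beta$ and uniform over dissipative non-convex objectives was known for SGHMC, even with smooth stochastic gradients.

The closest idea comes from finite Markov chains. O'Cinneide [13] showed that small relative changes of the transition probabilities have an effect on the stationary law that is controlled by the number of states, independently of the spectral gap. See also [16]. Proposition 5.5 plays this role for (1), with the number of states replaced by a count of metastable regions weighted by depth.

That count follows the packing argument for total persistence in [5]. Lemma 5.1 adapts coupling by change of measure [8], and Lemma 5.2 uses standard arguments from [9, 12]. The mechanism behind Theorem 3.3 is related to Landauer's blowtorch effect [10].

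Our results have the following limitations.

- Assumption 1 is stronger than the noise condition in [11].
- We do not track how the constants depend on $d$.
- The objective in Theorem 3.3 depends on $\eta$ and $\beta$.
- We do not prove that the exponent $2$ is optimal when $k<2$.

## 4. Applications

If $H(\theta,x)=2\lambda_r\theta+G(\theta,x)$ with $\lambda_r>0$ and $G$ bounded, then Assumptions 1 and 3 hold. Only Assumption 2 remains to be checked.

### 4.1. Nonlinear quantile regression

Let $X=(Y,Z)$, $q\in(0,1)$, $l_q(s)=(q-\mathbf 1_{s<0})s$, and
$$u(\theta)=\mathbb E\big[l_q(Y-f(\theta,Z))\big]+\lambda_r|\theta|^2.$$

**Proposition 4.1.** *Suppose that $\mathbb E|Y-f(0,Z)|<\infty$, that $\nabla_\theta f$ is bounded by $L_f$ and is $L_f$-Lipschitz in $\theta$, and that $Y$ has a conditional density given $Z$ bounded by $\bar c$. Then Assumptions 1–3 hold for*
$$H(\theta,X)=2\lambda_r\theta+\big(\mathbf 1_{Y<f(\theta,Z)}-q\big)\nabla_\theta f(\theta,Z).$$

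*Proof.* Unbiasedness follows from dominated convergence. The indicators at $\theta$ and $\theta'$ differ with probability at most $\bar cL_f|\theta-\theta'|$. So Assumption 2 holds with $L=2\lambda_r+L_f+\bar cL_f^2$. ∎

### 4.2. Transfer learning with ReLU networks

Consider the two-hidden-layer network of [11, Section 4.2.1], whose input and output weights are fixed. Under the density conditions of [11, Proposition 4.2 or Corollary 4.3], its stochastic gradient satisfies Assumption 2 and has the form above, with $|G(\theta,x)|\le C(1+|x|)^2$. For bounded data, Theorems 3.1 and 3.2 therefore apply with $k=d$. In both applications, a step size polynomial in $\epsilon$ suffices for excess risk $\epsilon$.

## 5. Proof of Main Theorems

### 5.1. The rescaled chain and an auxiliary measure

In the variables $z=(x,v)=\sqrt\beta\,(\theta,V)$, one step of (1) is
$$x'=x+\eta v,\qquad v'=(1-\gamma\eta)v-\eta\mathsf H(x,X)+\sqrt{2\gamma\eta}\,\xi,\tag{3}$$
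where $\mathsf H(x,X)=\sqrt\beta H(x/\sqrt\beta,X)$. The mean force $\mathsf h:=\mathbb E[\mathsf H(\cdot,X)]$ is the gradient of $\mathsf U(x):=\beta u(x/\sqrt\beta)$. Let $Q$ be the kernel of (3), and let $N:=\lceil1/\eta\rceil$.

For the lower bound we must also allow forces that are gradients only on part of the space. We therefore consider any chain of the form (3), together with a number $\Lambda$, a function $W$ with $\int e^{-W}<\infty$, and a Borel set $\mathcal G\subset\mathbb R^d$. Define the probability density $\mu$ and two parameters by
$$\mu(x,v)\propto\exp\big(-W(x+\tfrac\eta2v)-\tfrac12|v|^2\big),\qquad\varepsilon:=\eta\Lambda^2,\qquad\tau:=\mu(x\notin\mathcal G)+e^{-\Lambda^2/10}.$$
We use the following conditions, with $K$ as in Assumption 1.

- **(B1)** $\mathbb E|\mathsf H(x,X)-\mathsf H(y,X)|\le L|x-y|$, $\ |\mathsf H-\mathsf h|\le\Lambda K(X)$, and $\ell\le\Lambda^2\le1/(\eta\ell)$.
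- **(B2)** $\nabla W$ is $L$-Lipschitz, and $\tau\le\eta^2$. On $\mathcal G$ we have $\mathsf h=\nabla W$ and $|\mathsf h|\le\Lambda$.

In statements made under (B1) and (B2), constants depend only on $d,\gamma,L$, and $\eta$ is assumed small in terms of these. Then $\varepsilon\le1/\ell$ is small and $\Lambda$ is large.

The measure $\mu$ is the law of $(Y-\frac\eta2V,V)$ when $(Y,V)$ has law $\mu_W\propto e^{-W(y)-|v|^2/2}$. Integration by parts gives $\mathbb E|\nabla W(Y)|^2\le Ld$, and so
$$\|\mu-\mu_W\|_{TV}\le\eta\,\mathbb E|\langle V,\nabla W(Y)\rangle|\le C\eta.\tag{4}$$
Finally, put $\mathcal K:=\mathcal G\times\{|v|\le\Lambda\}$ and $\omega(z):=1+\min\{|v|,\Lambda\}$.

### 5.2. Preliminary estimates

The four lemmas are proved in Appendix A.

**Lemma 5.1.** *Under (B1), for all $z,\bar z$, all Borel sets $A$ and all $s\ge1$,*
$$Q^N(z,A)\le e^{C(|z-\bar z|^2+s)}Q^N(\bar z,A)+e^{-s}+C\varepsilon\ell/s.$$
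*In particular, $Q^N(z,A)\le e^{C(|z-\bar z|^2+1)}Q^N(\bar z,A)+1/4$.*

**Lemma 5.2.** *Let Assumptions 1–3 hold, and let $\eta\bar\beta\ell$ be small enough. Then the rescaled SGHMC chain $(Z_n)$ has a unique invariant law $\rho$, and*
$$\int e^{c|z|^2}\mathrm d\rho\le e^{C\beta},\qquad\int(1+\mathsf U)\,\mathrm d|\mathcal L(Z_n)-\rho|\le R_n.$$

**Lemma 5.3.** *Under (B1) and (B2), the measures $\mu Q$ and $\mu$ have the same position marginal, $(\mu+\mu Q)(\mathcal K^c)\le C\tau$, and*
$$|\mu Q/\mu-1|\le C\eta\varepsilon\omega^2\quad\text{on }\mathcal K.$$
*Under $\mu(\mathrm dz)Q(z,\mathrm dz')$, the density of $(x',v,v')$ is at least $c\eta^{-d/2}\mu(z')$ whenever $z'\in\mathcal K$ and $|v-v'|\le\sqrt\eta$.*

The equality of the position marginals allows us to bound the defect of invariance on a set by the flow across its boundary, rather than by its mass.

**Lemma 5.4.** *Under (B1) and (B2), for every Borel set $A$ and every bounded Borel function $f$,*
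$$|\mu Q(A)-\mu(A)|\le C\sqrt\eta\,\varepsilon\iint\omega(z)|\mathbf 1_A(z)-\mathbf 1_A(z')|\,\mu(\mathrm dz)Q(z,\mathrm dz')+C\tau,\tag{5}$$
$$\int_{\mathcal K}f^2\omega^2\,\mathrm d\mu\le C\int f^2\,\mathrm d\mu+\frac C\eta\iint|f(z)-f(z')|^2\,\mu(\mathrm dz)Q(z,\mathrm dz').\tag{6}$$

The kernel $Q^2$ has a positive density, so any invariant law is equivalent to Lebesgue measure. The next result is the main step. It uses no information on mixing, and is proved in Appendix B.

**Proposition 5.5.** *There is $R=R(d,\gamma,L)$ with the following property. Let (B1) and (B2) hold, and let $\rho$ be an invariant law of $Q$. Suppose that $\{|\mathsf h|\le R\}$ is covered by $\mathcal N(r)\ge1$ balls of radius $r$ for each $r\ge1$, and put*
$$\mathcal M:=\sum_{D=1}^{\lfloor\Lambda^2\rfloor}\mathcal N(\sqrt D).$$
*Then there is $t\in[e^{-C\varepsilon\mathcal M},1)$ such that the set $A:=\{\mathrm d\mu/\mathrm d\rho\ge t\}$ satisfies*
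$$\int_{A^c}Q^N(z,A)\,\rho(\mathrm dz)\le\frac{C\tau}{\eta^2t},\tag{7}$$
$$\int Q^N(z,A)\,\mu(\mathrm dz)\ge\frac{\varepsilon\ell}4.\tag{8}$$

### 5.3. Proof of the upper bounds

*Proof of Theorems 3.1 and 3.2.* Take $W=\mathsf U$, $\Lambda^2=C_1\bar\beta$ and $\mathcal G=\{|\mathsf h|\le\Lambda\}$. We first choose $C_1$ large, and then $c_0$ small.

By Remark 2.1,
$$\mathsf U(x)\ge c|x|^2-C\beta,\qquad\int e^{-\mathsf U}\ge c,\qquad|\mathsf h(x)|\le L|x|+C\sqrt\beta.$$
Hence $\mu(|z|^2>y)\le e^{C\beta-cy}$. For large $C_1$ this gives $\tau\le e^{-c\Lambda^2}$, with $c$ independent of $C_1$. Conditions (B1) and (B2) now follow from (2).

Assumption 4 and Remark 2.2 allow $\mathcal N(\sqrt D)\le C(1+\beta/D)^{k/2}$. Summing over $D$ shows that $\varepsilon\mathcal M$ is at most a constant multiple of $\Gamma$. The number $t$ of Proposition 5.5 therefore satisfies
$$t\ge e^{-C'\Gamma}\ge e^{-\bar\beta},$$
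where $C'$ depends on $C_1$ and the last step uses (2).

We claim that $\rho(A^c)\le e^{-\bar\beta}$. Choose $C_2$, independent of $C_1$, such that the ball $\{|z|^2\le C_2\bar\beta\}$ has mass at least $1-e^{-2\bar\beta}$ under both $\mu$ and $\rho$. If the claim fails, then (7) gives a point $\bar z$ in this ball with
$$Q^N(\bar z,A)\le e^{C\bar\beta-c\Lambda^2}.$$
Lemma 5.1 with $s=\bar\beta$ then shows that, throughout the ball,
$$Q^N(z,A)\le e^{C\bar\beta-c\Lambda^2}+\eta+C\varepsilon.$$
These constants do not depend on $C_1$. For large $C_1$ we obtain $\int Q^N(z,A)\,\mathrm d\mu\le C\varepsilon$, which contradicts (8) when $\eta$ is small. This proves the claim.

Since $\rho\le\mu/t$ on $A$, we conclude that
$$\rho(E)\le e^{C'\Gamma}\mu(E)+e^{-\bar\beta}\quad\text{for every Borel set }E.\tag{9}$$
Together with (4), $e^{-\bar\beta}\le\eta$ and Lemma 5.2, this proves Theorem 3.1. (For $\Gamma\ge1$ the bias bound is trivial.)

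For Theorem 3.2, note that $|\nabla\mathsf U|^2\le2L\mathsf U$, so $\mathsf U(y-\frac\eta2v)\le2\mathsf U(y)+C\eta^2|v|^2$. Therefore
$$\int e^{\mathsf U/4}\,\mathrm d\mu\le C\int e^{-\mathsf U/2}\,\mathrm dx\le C\beta^{d/2}.$$
For $y=C(\Gamma+\log\beta)$ with $C$ large, (9) gives $\rho(\mathsf U>y)\le C\beta^{-2}$. Lemma 5.2 gives $\int\mathsf U^2\,\mathrm d\rho\le C\beta^2$. By the Cauchy–Schwarz inequality, $\int\mathsf U\,\mathrm d\rho\le y+C$. It remains to divide by $\beta$ and apply Lemma 5.2. ∎

### 5.4. Proof of the lower bound

We heat the first coordinate with gradient noise, and build a long corridor that always climbs along the hot coordinate and descends along a cold one.

*Proof of Theorem 3.3.* It suffices to treat $d=k$, since further coordinates can be given a standard quadratic potential and no gradient noise.

Put $B:=\ell^2$, and define $\beta_*$ by $\eta\beta_*^{\,p}=c_*B^{k+1}$ for a small constant $c_*$. It also suffices to treat $B^{k+4}\le\beta\le\beta_*$, and to prove part 3 at $\beta=\beta_*$. Indeed, let $H$ be the example at $\beta_*$, and let $\lambda=\sqrt{\beta/\beta_*}\ge1$. Then $\lambda^{-1}H(\lambda\theta,X)$ satisfies the same assumptions and produces the same rescaled chain at inverse temperature $\beta$.

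In this range, $\eta\beta\le\eta^{1/3}$, and fixed powers of $\beta$ and $1/\eta$ are $e^{o(B)}$. Set
$$s^2:=\big(1+\eta\beta/(2\gamma)\big)^{-1},\qquad\vartheta:=(1-s^2)/2\asymp\eta\beta.$$

**Step 1: the path.** Let $m=\lfloor c\sqrt\beta/B\rfloor$. Traverse $\{0,3,\dots,3m\}^k$ in snake order, with rows parallel to $e_2$. Replace each step $\pm3e_2$ by the five steps
$$\pm e_2,\quad e_1,\quad\pm e_2,\quad-e_1,\quad\pm e_2,$$
and split every other step into three unit steps. This gives a self-avoiding path $(P_i)$ in $\mathbb Z^k$.

Call a vertex *raised* if it ends one of the inserted steps $+e_1$. Let $\chi_i$ indicate that $P_i$ is raised, let $\alpha_i=\sum_{j\le i}\chi_j$, and let $\alpha=\max_i\alpha_i\asymp m^k$. Every value $0,\dots,\alpha$ is taken by between one and eight of the $\alpha_i$. Define two sequences of heights,
$$g_i=\vartheta\alpha_i+(1-\vartheta)\chi_i,\qquad\tilde g_i=-\vartheta\alpha_i+(1-\vartheta)\chi_i.$$
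Along steps parallel to $e_1$, the increment of $\tilde g$ is $s^2$ times that of $g$. Along all other steps the increments agree. For small $c_*$,
$$\Theta:=\vartheta\alpha\asymp\eta\beta^pB^{-k},\qquad\Theta\le B/100.$$

**Step 2: the potentials.** Fix a smooth nondecreasing $\phi$ that vanishes on $(-\infty,1/10]$ and equals $1$ on $[1/5,\infty)$. On the cube $x=B(P_i+y)$, $y\in[-\frac12,\frac12]^k$, put
$$q_{ij}(y_j)=B\phi(|y_j|)+c_{ij}^{\pm}\,\phi(|y_j|-1/5),$$
where $\pm$ is the sign of $y_j$. If $P_i\pm e_j=P_{i'}$ with $|i-i'|=1$, take $c_{ij}^\pm=(g_{i'}-g_i)/2$ and call the corresponding face a *door*. Otherwise take $c_{ij}^\pm=B$.

Let $T(r)=BT_0(r/B)$, where $T_0$ is fixed, smooth and nondecreasing, with $T_0(r)=r$ for $r\le1.4$ and $T_0(r)=1.5$ for $r\ge1.6$. On the $i$-th cube define
$$\mathsf U=T\Big(g_i+\sum_jq_{ij}\Big),\qquad\tilde{\mathsf U}=T\Big(\tilde g_i+s^2q_{i1}+\sum_{j\ge2}q_{ij}\Big).$$
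Off these cubes, let both functions equal $1.5B+\frac12(|x|-\sqrt\beta)_+^2$. The cubes lie in $\{|x|\le\sqrt\beta/2\}$ if the constant in $m$ is small.

The pieces fit together smoothly. Near a face that is not a door, the arguments of $T$ exceed $1.6B$. The same holds near a door if some transverse coordinate has $|y_j|\ge1/5$. Near the rest of a door, the formulas from the two sides agree by Step 1.

On $\{|x|<\sqrt\beta\}$, both potentials have gradients bounded by $C$ and Hessians bounded by $C/B$. Hence
$$u(\theta)=\mathsf U(\sqrt\beta\,\theta)/\beta,\qquad H(\theta,X)=\nabla u(\theta)+Xe_1,\qquad X\sim\mathcal N(0,1),$$
satisfy part 1, and $\min u=0$.

Let $\rho$ be the invariant law from Lemma 5.2. Stationarity of $\mathsf U(x)+|v|^2/2$ and Taylor's formula give
$$\int|v|^2\,\mathrm d\rho\le C+C\eta\Big(\beta+\int|z|^2\,\mathrm d\rho\Big)\le C.$$
Fix a constant $v_*\ge1$ with $\rho(|v|\ge v_*)\le1/10$.

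**Step 3: a change of variables.** Let $S=\operatorname{diag}(s,1,\dots,1)$. By the choice of $s$, the chain $(Sx_n,Sv_n)$ has the form (3), with the *deterministic* force $S\nabla\mathsf U(S^{-1}\cdot)$. In Steps 3 and 4 we use these coordinates.

Take $W=\tilde{\mathsf U}(S^{-1}\cdot)$, $\mathcal G=\{W<1.3B\}$ and $\Lambda^2=20B$. On $\mathcal G$, both arguments of $T$ are below $1.4B$, so the force equals $\nabla W$ there. Moreover,
$$c\le\int e^{-W}\le e^{B/100+o(B)},\qquad\tau\le e^{-1.28B}.$$
Thus (B1) and (B2) hold with $L=2$, and we may take $\mathcal M\le CB\beta^{k/2}$. Since $\beta\ge B^{k+4}$, Proposition 5.5 gives
$$\log(1/t)\le C\eta B^2\beta^{k/2}\le C\Theta/B^2,\qquad\int_{A^c}Q^N(z,A)\,\mathrm d\rho\le e^{-1.25B}.\tag{10}$$

**Step 4: $A^c$ is negligible in the corridor.** The *well* of a cube is its part where $\sum_j\phi(|y_j|)\le1/4$. The wells carry all but $e^{-B/5}$ of the Gibbs measure of either potential. They are star-shaped, and $W\le B+2$ on the segments joining consecutive centres. So all wells lie in one component $\mathcal O_0$ of $\{W<1.1B\}$. Put $\mathcal O=\mathcal O_0\times\{|v|<v_*\}$.

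Call $z$ *safe* if $\operatorname{dist}(z,\mathcal O)\le1$ and $Q^N(z,A)\le e^{-B/10}$. We show that there is no safe point.

Suppose that $z$ is safe, and let $Q_0$ be the kernel (3) with zero force. The relative entropy of its $N$-step path law from $z$, with respect to that of $Q$, equals
$$\frac{\eta}{4\gamma}\sum_{n<N}\mathbb E_0|\mathsf h(x_n)|^2\le C.$$
The entropy inequality gives $Q_0^N(z,A)\le C/B$.

The law $Q_0^N(z,\cdot)$ is Gaussian, with mean within distance $C$ of $z$. As $\eta\to0$, its covariance tends to the non-degenerate covariance of the force-free diffusion at time one. Therefore $A^c$ fills at least half of every unit ball centred within distance $3$ of $z$.

If such a ball is centred in $\mathcal O$, then $\mu\ge e^{-1.12B}$ on it. Since $\rho\ge\mu$ on $A^c$, (10) shows that the ball contains a safe point. By connectedness, every point of $\mathcal O$ is within distance $1$ of a safe point.

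Now apply Lemma 5.1, taking its parameter to be a small multiple of $B$. It gives $Q^N(\cdot,A)\le C\varepsilon$ within distance $c\sqrt B$ of $\mathcal O$. That region has $\mu$-mass at least $1-\eta$, which contradicts (8).

Since no point is safe, (10) gives $\rho(A^c\cap\mathcal O)\le e^{-B}$. With (4), we obtain
$$\rho(E)\le\mu_W(E)+o(\min\{1,\Theta\})\quad\text{uniformly in }E\subset\mathcal O.\tag{11}$$

**Step 5: conclusion.** Let $r_i=\alpha_i/\alpha$, and let $\lambda_\zeta$ be the probability on path indices with weights proportional to $\exp(\zeta r_i-(1-\vartheta)\chi_i)$. The wells are congruent. Their relative Gibbs weights are thus exactly $\lambda_{-\Theta}$ for $\mathsf U$, and $\lambda_\Theta$ for $\tilde{\mathsf U}$.

The derivative of $\lambda_\zeta(r>1/2)$ in $\zeta$ is $\operatorname{Cov}_{\lambda_\zeta}(r,\mathbf 1_{r>1/2})$. This is nonnegative, and it is at least $c$ for $|\zeta|\le1$. Hence
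$$\lambda_{-\Theta}(r\le1/2)-\lambda_\Theta(r\le1/2)\ge c\min\{1,\Theta\}.$$
In the coordinates before Step 3, let $E$ be the event that $x$ lies in a well with $r_i\le1/2$ and that $|Sv|<v_*$. Applying (11) to $E$, and using $|Sv|\le|v|$, proves part 2.

Finally, let $\beta=\beta_*$. Then $\Theta\asymp B$, so $\lambda_\Theta(r\le1/2)=o(1)$ and $\rho(E)=o(1)$. The set $\{\mathsf U\le\Theta/2\}$ lies in the wells with $r_i\le1/2$. Thus $\rho(\mathsf U\le\Theta/2)\le1/10+o(1)$, and $\int\mathsf U\,\mathrm d\rho\ge\Theta/4$. This is part 3. ∎

## Appendix A. Proofs of the lemmas in Section 5.2

*Proof of Lemma 5.1.* Run the chain $(x_n,v_n)$ from $z$. We construct
$$(\bar x_n,\bar v_n)=(x_n+a_n,v_n+b_n),\qquad b_n=(a_{n+1}-a_n)/\eta,\qquad(a_0,b_0)=\bar z-z.$$
Fix a smooth $\psi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Define recursively
$$\iota_n=\eta\big[(\mathsf H-\mathsf h)(x_{n-1},X_n)-(\mathsf H-\mathsf h)(\bar x_{n-1},X_n)\big],$$
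$$a_n=(a_0+n\eta b_0)\,\psi\Big(\frac nN\Big)+\eta\sum_{1\le j<n}(n-j)\,\psi\Big(\frac{n-j}{N+1-j}\Big)\iota_j,\qquad n\le N+1.$$
Then $a_N=a_{N+1}=0$, so the two processes agree at time $N$. The barred process solves (3) with $\xi_n$ replaced by $\xi_n+w_n$, where
$$\sqrt{2\gamma\eta}\,w_n=(b_n-b_{n-1}-\iota_n)+\gamma\eta b_{n-1}+\eta\big(\mathsf h(\bar x_{n-1})-\mathsf h(x_{n-1})\big).$$
The shift $w_n$ depends only on $X_n$ and on the past before step $n$.

The $\iota_j$ are martingale differences with $\mathbb E|\iota_j|^2\le C\eta\varepsilon$. Their coefficients in $a_n$ and $b_n$ are deterministic and bounded. The coefficient of $\iota_j$ in $b_n-b_{n-1}-\iota_n$ vanishes for $n<j$, and is $O(1/(N+1-j))$ for $j\le n\le N$. The deterministic part of $b_n-b_{n-1}$ is $O(\eta|z-\bar z|)$. By orthogonality,
$$\mathcal A:=\sum_{n\le N}|w_n|^2\le C|z-\bar z|^2+\mathcal A',$$
where $\mathcal A'\ge0$ satisfies
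$$\mathbb E\mathcal A'\le C\varepsilon+C\varepsilon\sum_{j\le N}\frac1{N+1-j}\le C\varepsilon\ell.$$

Under the probability with density $\exp(-\sum\langle w_n,\xi_n\rangle-\mathcal A/2)$, the barred process is the chain started at $\bar z$. Outside an event of original probability at most $e^{-s}+C\varepsilon\ell/s$, we have $\sum\langle w_n,\xi_n\rangle\le\mathcal A/2+s$ and $\mathcal A'\le s$. There the density is at least $\exp(-C|z-\bar z|^2-2s)$, which proves the first claim. For the second, take $s$ to be a large constant. ∎

*Proof of Lemma 5.2.* Let
$$\mathcal V(z)=\mathsf U(x)+\tfrac14|\gamma x+v|^2+\tfrac14|v|^2,$$
so that $c|z|^2\le\mathcal V\le C(|z|^2+\beta)$. The derivative of $\mathcal V$ along the drift $(v,-\gamma v-\mathsf h)$ is
$$-\tfrac\gamma2\big(\langle x,\mathsf h(x)\rangle+|v|^2\big)\le-c|z|^2+C\beta.$$
The centred part $Y$ of the velocity increment is sub-Gaussian with variance proxy $C\eta$, because $\eta\beta\le1$. Taylor's formula gives
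$$\mathcal V(z')\le\mathcal V(z)-c\eta|z|^2+C\eta\beta+\langle\nabla_v\mathcal V(z),Y\rangle+C|Y|^2.$$
Since $|\nabla_v\mathcal V|\le C|z|$, it follows that, for a small constant $\lambda$,
$$Q\mathcal V\le(1-c\eta)\mathcal V+C\eta\beta,\qquad Qe^{\lambda\mathcal V}\le\exp\big((1-c\eta)\lambda\mathcal V+C\eta\beta\big).\tag{12}$$
In particular, $Q^N\mathcal V\le q\mathcal V+C_0\beta$ with a constant $q<1$.

If $\mathcal V(z)+\mathcal V(\bar z)\le4C_0\beta/(1-q)$, then Lemma 5.1 gives $\|Q^N(z,\cdot)-Q^N(\bar z,\cdot)\|_{TV}\le1-\alpha$, with $\alpha=e^{-C\beta}$. Consider the metric
$$\mathbf 1_{z\ne\bar z}\Big(1+\frac{\alpha}{4C_0\beta}\big(\mathcal V(z)+\mathcal V(\bar z)\big)\Big).$$
A maximal coupling contracts it in expectation by the factor $1-c\alpha$. This follows from the overlap bound on the set just described, and from the drift inequality off that set, as in [9].

Existence, uniqueness and the bound $R_n$ follow. Finally, (12) and Jensen's inequality give $\sup_n\mathbb Ee^{\lambda\mathcal V(Z_n)}\le e^{C\beta}$ for $Z_0=0$. This bound passes to $\rho$. ∎

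*Proof of Lemma 5.3.* The two position marginals are the laws of $Y\mp\frac\eta2V$ under $\mu_W$, so they agree. If $x'\in\mathcal G$, $|v|\le\Lambda/2$ and $K(X),|\xi|\le\Lambda$, then $|v'|\le\Lambda$. This proves the bound on $\mathcal K^c$.

Fix $z'\in\mathcal K$, and write $g=\mathsf h(x')$, $\alpha=1-\gamma\eta$ and $v=v'+\sqrt\eta\,y$. The density of $(x',v,v')$, divided by $\mu(z')$, equals
$$\eta^{-d/2}e^{r}\,\mathbb E\,\Psi\big(y,\mathsf H(x'-\eta v,X)\big).$$
Here $|r|\le L\eta^2(|v|^2+|v'|^2)$ is the Taylor remainder of $W$, and
$$\Psi(y,f)=(4\pi\gamma)^{-d/2}\exp\Big(\frac{|v'|^2-|v|^2}2+\frac\eta2\langle g,v+v'\rangle-\frac{|\alpha y-\sqrt\eta(\gamma v'+f)|^2}{4\gamma}\Big).$$
For $|y|\le1$ and $K(X)\le2$, the exponent is bounded. This proves the lower bound on the density.

For $|f|\le2\Lambda(1+K)+L\eta^{3/2}|y|$, we have
$$e^{|r|}\big(\Psi+\eta^{-1/2}|\nabla_f\Psi|\big)\le C\exp(-c|y|^2+C\varepsilon K^2).$$
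Thus dropping $e^r$ from $\mu Q/\mu=\int e^r\,\mathbb E\Psi\,\mathrm dy$ costs at most $C\eta^2\omega^2$.

Next replace $\mathsf H(x'-\eta v,X)$ by $f_0:=\mathsf H(x'-\eta v',X)$. By continuity in average, the mean distance between them is at most $L\eta^{3/2}|y|$. On $\{K^2\le10\ell\}$ we have $e^{C\varepsilon K^2}\le C$, so the cost there is $C\eta^2$. On the complement, the distance is at most $L\eta^{3/2}|y|+2\Lambda K$, and the tail of $K$ bounds the cost by $C\eta^2$ as well.

The remaining integral is Gaussian. With $\varsigma=1+\gamma^2\eta^2$,
$$\int\Psi(y,f_0)\,\mathrm dy=\varsigma^{-d/2}\exp\Big(\frac{|v'+\eta g/2|^2}2-\frac{|v'+\eta f_0-\alpha\eta g/2|^2}{2\varsigma}\Big).$$
Since $|\mathbb Ef_0-g|\le L\eta|v'|$, its logarithm is
$$-\eta\langle v',f_0-\mathbb Ef_0\rangle+O\big(\eta^2\Lambda^2(1+K^2)\big).$$
The first term is centred and bounded by $\eta\Lambda|v'|K\le\varepsilon K$. The expectation of the integral is therefore $1+O(\eta^2\Lambda^2\omega^2)$, as claimed. ∎

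*Proof of Lemma 5.4.* Let $\mathsf n$ be the standard Gaussian measure restricted to $\{|v|\le\Lambda\}$. For smooth $F$, with average $\bar F$ over the unit ball,
$$\int|F-\bar F|\,\omega^2\,\mathrm d\mathsf n\le C\int|\nabla F|\,\omega\,\mathrm d\mathsf n.\tag{13}$$
On the unit ball this is the usual $L^1$ Poincaré inequality. Outside it, integrate $\nabla F$ along rays from a radius averaged over $[1/2,1]$, and use
$$\int_s^\infty(1+r)^2r^{d-1}e^{-r^2/2}\,\mathrm dr\le C(1+s)s^{d-1}e^{-s^2/2},\qquad s\ge1/2.$$
Applying (13) to $F^2$ and using Young's inequality gives
$$\int F^2\omega^2\,\mathrm d\mathsf n\le C\int(F^2+|\nabla F|^2)\,\mathrm d\mathsf n.\tag{14}$$

For $x'\in\mathcal G$, let $F_{x'}$ be the convolution of $v\mapsto f(x'-\eta v,v)$ with a standard mollifier of radius $\sqrt\eta$. Then
$$|F_{x'}(v')-f(z')|+\sqrt\eta\,|\nabla F_{x'}(v')|\le\frac C{\eta^{d/2}}\int_{|v-v'|\le\sqrt\eta}|f(x'-\eta v,v)-f(z')|\,\mathrm dv.\tag{15}$$
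On $\mathcal K$, the density $\mu$ is comparable to $\mu_W$, which is Gaussian in $v'$. Also $\omega\le C\eta^{-1/2}$. So (14), (15), Jensen's inequality and the density bound in Lemma 5.3 give (6).

In the same way, (13) and (15) give, for $f=\mathbf 1_A$,
$$\int_{\mathcal K}|\mathbf 1_A(z')-\bar F_{x'}|\,\omega^2\,\mathrm d\mu\le\frac C{\sqrt\eta}\iint\omega(z)|\mathbf 1_A(z)-\mathbf 1_A(z')|\,\mu(\mathrm dz)Q(z,\mathrm dz').$$
Put $\bar F_{x'}=0$ for $x'\notin\mathcal G$. As the position marginals agree,
$$\mu Q(A)-\mu(A)=\int(\mathbf 1_A(z')-\bar F_{x'})\,\mathrm d(\mu Q-\mu).$$
Splitting this integral over $\mathcal K$ and $\mathcal K^c$ and using Lemma 5.3 proves (5). ∎

## Appendix B. Proof of Proposition 5.5

Let $Z_n=(x_n,v_n)$ be the stationary chain with law $\rho$. Let $\varphi=\mathrm d\mu/\mathrm d\rho$ and $\varphi_n=\varphi(Z_n)$. Fix a small constant $\kappa$, and put $\delta=\varepsilon/\kappa$, which is at most $1/2$ for small $\eta$. The constants in Steps 1–4 do not depend on $\kappa$.

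For $j\in\mathbb Z$ define
$$t_j=e^{-j\delta},\qquad I_j=[t_{j+1},t_j),\qquad\nu_j=\rho(\varphi\in I_j),\qquad E_j=\int_{\{\varphi\in I_j\}}\omega^2\,\mathrm d\rho,$$
$$\tau_j=\frac{\tau}{\eta^2t_j},\qquad m_j=\max\Big\{\tau_j,\ \max_i2^{-|i-j|}\nu_i\Big\}.$$
Note that $m_{j\pm1}\le2m_j$. We aim to find a small positive $j$ with $m_j=\tau_j$.

**Step 1: balance across a level set.** Let $\chi_t=|\mathbf 1_{\varphi_0>t}-\mathbf 1_{\varphi_1>t}|$. By stationarity,
$$\mu(\varphi>t)-\mu Q(\varphi>t)=\mathbb E\big[(\varphi_0-t)(\mathbf 1_{\varphi_0>t}-\mathbf 1_{\varphi_1>t})\big]=\mathbb E\big[|\varphi_0-t|\chi_t\big].$$
By (5), this is at most $\mathbb E[\varphi_0w\chi_t]+C\tau$, where $w=C\sqrt\eta\,\varepsilon\,\omega(Z_0)$. The contribution of the event $\varphi_0w<|\varphi_0-t|/2$ can be absorbed on the left. Hence
$$\mathbb E\big[|\varphi_0-t|\chi_t\big]\le2\,\mathbb E\big[\varphi_0w\,\mathbf 1_{|\varphi_0-t|\le2\varphi_0w}\big]+C\tau.$$
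We have $w\le C\varepsilon^{3/2}\le\delta/10$. So for $t\in I_j$, the last indicator forces $\varphi_0\in I_{j-1}\cup I_j\cup I_{j+1}$. Integrating over $t$ yields
$$\mathcal D_j:=\frac1{(\delta t_j)^2}\,\mathbb E\int_{I_j}|\varphi_0-t|\chi_t\,\mathrm dt\le C\eta\kappa\,(E_{j-1}+E_j+E_{j+1}+\tau_j).\tag{16}$$

**Step 2: control of the velocity.** Let $F_j$ be smooth and nondecreasing, equal to $0$ below $I_j$ and to $1$ above it, with $|F_j^{(i)}|\le C(\delta t_j)^{-i}$ for $i=1,2$.

Let $l$ be the length of $\{t\in I_j:\chi_t=1\}$. Then $|F_j(\varphi_0)-F_j(\varphi_1)|\le Cl/(\delta t_j)$. The inner integral in (16) is at least $l^2/2$, and it is at least $l\varphi_0/2$ when $\varphi_0\ge2t_j$. Since $l\le t_j$,
$$\mathbb E\big[(1+\varphi_0/t_j)\,|F_j(\varphi_0)-F_j(\varphi_1)|^2\big]\le C\mathcal D_j.\tag{17}$$

Apply (6) to $f=(F_{j+1}-F_{j-1})(\varphi)$. This function equals $1$ on $\{\varphi\in I_j\}$ and vanishes unless $\varphi\in I_{j-1}\cup I_j\cup I_{j+1}$. The set $\mathcal K^c$ contributes at most $C\Lambda^2\tau/t_j\le C\tau_j$ to $E_j$. Using (17) and then (16), we get
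$$E_j\le Cm_j+C\eta^{-1}(\mathcal D_{j-1}+\mathcal D_{j+1})\le Cm_j+C\kappa\max_{|i-j|\le2}E_i.$$
Consequently, the finite number $\hat E_j=\sup_i2^{-|i-j|}E_i$ satisfies $\hat E_j\le Cm_j+4C\kappa\hat E_j$. For small $\kappa$ we conclude that
$$E_j\le Cm_j,\qquad\mathcal D_j\le C\eta\kappa m_j.\tag{18}$$

**Step 3: crossings in unit time.** We have $\mathbb E[\varphi_0-\varphi_1\mid Z_1]=\frac{\mathrm d(\mu Q-\mu)}{\mathrm d\rho}(Z_1)$. Expand $F_j(\varphi_0)$ around $\varphi_1$. The remainder $\int_{\varphi_1}^{\varphi_0}(\varphi_0-t)F_j''(t)\,\mathrm dt$ has $L^1$ norm at most $C\mathcal D_j$. By Lemma 5.3 and (18),
$$\mathbb E\big|\mathbb E[F_j(\varphi_0)-F_j(\varphi_1)\mid Z_1]\big|\le C\mathcal D_j+\frac{C(\eta\varepsilon t_jE_j+\tau)}{\delta t_j}\le C\eta\kappa m_j.$$

For $n\le N$, decompose $F_j(\varphi_0)-F_j(\varphi_n)$ in reversed time into a martingale and a sum of these conditional expectations. By (17), the martingale has second moment at most $C\kappa m_j$. The sum has $L^1$ norm at most $C\kappa m_j$. Therefore
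$$\mathbb P\big(|F_j(\varphi_0)-F_j(\varphi_n)|=1\big)\le C\kappa m_j,\qquad n\le N.\tag{19}$$

**Step 4: metastable sets are separated.** Call $j$ a *contact* if $m_j=\nu_j$. For a contact $j$, write $\mathbb P_j=\mathbb P(\,\cdot\mid\varphi_0\in I_j)$. By (18), (19) and stationarity, for $n\le N$ and $R_1\le\Lambda$,
$$\mathbb P_j(|v_n|>R_1)\le CR_1^{-2}+C\kappa.$$
We choose the constant $R_1$ large and $\kappa$ small, so that this is at most $1/16$.

For $s\in(0,1)$ and $n=\lceil s/\eta\rceil$, Gronwall's inequality in (3) gives
$$\mathbb E\big[|v_n+n\eta\mathsf h(x_0)|^2\mid Z_0\big]^{1/2}\le C\big(s^2|\mathsf h(x_0)|+|v_0|+1\big).$$
Fix $s$ small and then $R$ large. If $|v_0|\le R_1$ and $|\mathsf h(x_0)|>R$, then $\mathbb P(|v_n|\le R_1\mid Z_0)\le1/8$. It follows that
$$\mathbb P_j(Z_0\in\mathcal C)\ge3/4,\qquad\mathcal C:=\{|\mathsf h|\le R\}\times\{|v|\le R_1\}.$$

For an integer $D\ge0$, call a finite integer interval *$D$-deep* if it contains a contact $j$ and its two outside neighbours $j^-,j^+$ satisfy $m_{j^\pm}\le2^{1-D}m_j$. Associate with it the set
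$$G=\{\varphi\in I_{j^-}\cup\dots\cup I_{j^+}\}.$$
By (19), some $z\in\mathcal C$ satisfies $Q^N(z,G^c)\le C\kappa2^{-D}$.

Given disjoint $D$-deep intervals in increasing order, keep every third one. The associated sets are then disjoint. For two of them, with points $z$ and $\bar z$, Lemma 5.1 gives
$$\tfrac12\le C\kappa2^{-D}e^{C(|z-\bar z|^2+1)}.$$
For small $\kappa$, this forces $|z-\bar z|^2\ge c(D+1)$. A packing bound in $\mathcal C$ now shows:
$$\text{there are at most }C\mathcal N(\sqrt{D+1})\text{ pairwise disjoint }D\text{-deep intervals.}\tag{20}$$
In particular, there are at most $C\mathcal N(1)$ contacts, since each contact is a $0$-deep singleton.

**Step 5: counting.** Let $\mathcal J$ be a finite interval of positive integers on which $m_j>\tau_j$. We prove that $\#\mathcal J\le C\mathcal M$. On $\mathcal J$, the numbers $y_j=\log_2m_j$ lie in $(y_*,0]$, where $y_*:=\log_2\tau\ge-\Lambda^2/6$.

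Let $n(y)$ be the number of components of $\{j\in\mathcal J:y_j>y\}$. By the definition of $m_j$, an interior index $j$ that is not a contact has a neighbour of height $y_j+1$. Such an index is adjacent to a component at every level in $[y_j,y_j+1)$. Each component has at most two neighbours, so
$$\#\mathcal J\le2+C\mathcal N(1)+2\int_{y_*}^0n(y)\,\mathrm dy.$$

Call the first maximizer of $y_j$ in a component its *leader*. The levels $y\ge y_*$ at which $j$ is a leader form a possibly empty interval with upper endpoint $y_j$. If $D_j$ denotes its length, then $\int_{y_*}^0n(y)\,\mathrm dy=\sum_jD_j$. An interior leader is a local maximum, and hence a contact. Thus $\#\{j:D_j>0\}\le2+C\mathcal N(1)$.

Let $D\ge1$. For each $j$ with $D_j>D$, take its component at level $y_j-D$. These components are disjoint. Indeed, suppose that the component of $j$ lies inside that of $j'$, at a level that is no lower. Then $y_j\ge y_{j'}$, while $y_{j'}\ge y_j$ because $j'$ is a leader. So the levels, the components and the leaders coincide.

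All but at most two of these components avoid the endpoints of $\mathcal J$, and those are $D$-deep. By (20),
$$\sum_jD_j\le\sum_{0\le D\le\Lambda^2/6}\#\{j:D_j>D\}\le C\mathcal M.$$
This proves $\#\mathcal J\le C\mathcal M$.

**Step 6: conclusion.** Since $\mathcal M\ge\lfloor\ell\rfloor$, Step 5 gives an index $j\in[\ell,C\mathcal M]$ with $m_j=\tau_j$. Put $t=t_{j+1}$.

If $Z_0\in A^c$ and $Z_N\in A$, then either $\varphi_N\in I_j$ or the event in (19) occurs. This has probability at most $C\tau_j$, which is (7).

Finally, $\mu(A^c)\le t\le e^{-\varepsilon\ell}$, so $\mu(A)\ge\varepsilon\ell/2$. By Lemma 5.3,
$$\|\mu Q^N-\mu\|_{TV}\le CN(\eta\varepsilon+\tau)\le C\varepsilon.$$
For small $\eta$, this gives (8). ∎

## References

[1] Ö. D. Akyildiz and S. Sabanis. Nonasymptotic analysis of stochastic gradient Hamiltonian Monte Carlo under local conditions for nonconvex optimization. *J. Mach. Learn. Res.* 25, 2024.

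[2] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.

[3] H. N. Chau and M. Rásonyi. Stochastic gradient Hamiltonian Monte Carlo for non-convex learning. *Stochastic Process. Appl.* 149, 2022.

[4] T. Chen, E. Fox and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.

[5] D. Cohen-Steiner, H. Edelsbrunner, J. Harer and Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10, 2010.

[6] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

[7] X. Gao, M. Gürbüzbalaban and L. Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization: nonasymptotic performance bounds and momentum-based acceleration. *Oper. Res.* 70, 2022.

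[8] A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253, 2012.

[9] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[10] R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Phys. Rev. A* 12, 1975.

[11] L. Liang, A. Neufeld and Y. Zhang. Non-asymptotic convergence analysis of the stochastic gradient Hamiltonian Monte Carlo algorithm with discontinuous stochastic gradient with applications to training of ReLU neural networks. arXiv:2409.17107.

[12] J. C. Mattingly, A. M. Stuart and D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101, 2002.

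[13] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.

[14] D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.

[15] M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

[16] E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.* 36, 2015.

[17] X. Ye and Z. Zhang. Semigroup Hessian estimates for underdamped Langevin dynamics. arXiv:2611.26930.

[18] Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.
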